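# Cocon as a Library: Contextual LF from Definitional Uniqueness of Identity Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocon adds LF objects to Martin-Löf type theory (MLTT). Syntax with binders then comes with two kinds of definitional equations: the laws of substitution and the computation rules of dependent recursors. We show that no new primitives are needed once identity proofs are definitionally unique, as they are in Lean. For every LF signature, we define the contextual types, context schemas and recursors of Cocon in MLTT (with η-laws) extended by that one rule, so that all equations of Cocon hold by conversion. The definition is adequate and uses no axioms, quotients or rewrite rules. The rule cannot be traded for axioms: Cocon, with its recursion over contexts, variables and terms, has no such definition in MLTT extended by any postulates. The main idea is a model of LF over streams, in which the head and the arguments of a term can be recovered up to definitional equality.

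## 1 Introduction

In the logical framework LF [4], a language is specified by a list of constants whose functional arguments stand for binders. This is higher-order abstract syntax (HOAS). For example, the well-typed terms of System F are given as follows.

```
tp   : type.                  tm  : tp -> type.
arr  : tp -> tp -> tp.        all : (tp -> tp) -> tp.
lam  : (tm A -> tm B) -> tm (arr A B).
app  : tm (arr A B) -> tm A -> tm B.
tlam : ({a:tp} tm (F a)) -> tm (all F).
tapp : tm (all F) -> {A:tp} tm (F A).
```

Cocon, due to Pientka, Abel, Ferreira, Thibodeau and Zucchini [1, 2], places such specifications inside a dependent type theory. The LF terms of type $A$ in context $\Psi$ form a type $\lceil\Psi\vdash A\rceil$, and conversion includes two groups of equations.

- **(S)** Substitution satisfies $m[\mathsf{id}]\equiv m$ and $m[\sigma][\tau]\equiv m[\sigma[\tau]]$, and commutes with every constructor.
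- **(R)** Dependent recursors compute, as in $\mathsf{rec}(\mathsf{app}\,m\,n)\equiv f\,m\,n\,(\mathsf{rec}\,m)\,(\mathsf{rec}\,n)$.

These equations hold even when $m$ and $n$ are unknown. Cocon obtains them from new judgments and a new conversion relation, and its authors propose extending proof assistants accordingly. They leave open whether encodings within an existing type theory can reach dependently typed signatures [1, Related Work]. We ask whether the extension is necessary.

### 1.1 Substitution and Recursion: Two Demands on One Type

An inductive type of de Bruijn terms satisfies (R). It fails (S), because $m[\mathsf{id}]$ is stuck when $m$ is unknown.

Representing terms as functions on environments gives (S), because substitution becomes composition. But (R) then asks us to recover $m$ from $\mathsf{lam}\,m$ up to conversion. The direct way would be a type $D$ of values on which $\mathsf{lam}:(D\to D)\to D$ has a definitional left inverse. This is the situation that produces the looping term $\Omega$.

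### 1.2 Recovering Subterms One Step Later

We let environments be *streams*. A constant or variable reads its meaning from the first entry of the stream. It receives the values that its arguments take on all tails of the stream.

To extract an argument, we prefix the environment with an entry in which a head means "return your $i$-th argument, evaluated one step later". One step later that entry is gone. So the argument is evaluated in the original environment, and it is returned unchanged without being inspected. This destructor does not commute with substitution, which is why it does not give $\Omega$.

### 1.3 One Rule Makes the Difference

Let $\mathrm{MLTT}_u$ be MLTT with the rule that any two proofs of an identity type are definitionally equal (definitional UIP). Section 2 describes these theories and the calculus $\mathrm{Cocon}(\Sigma)$ over an LF signature $\Sigma$. A *definition* of $\mathrm{Cocon}(\Sigma)$ in a theory is a translation into it that commutes with substitution and with the formers of MLTT, and preserves typing and definitional equality.

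**Theorem A.** For every LF signature $\Sigma$, $\mathrm{Cocon}(\Sigma)$ has a definition in $\mathrm{MLTT}_u$.

**Theorem B.** For the signature $\Sigma_\lambda$ of the untyped λ-calculus, $\mathrm{Cocon}(\Sigma_\lambda)$ has no definition in any extension of MLTT by axioms, that is, by constants without new equations.

Theorem B covers function extensionality, propositional UIP and univalence. It uses the recursors over contexts, variables and terms.

### 1.4 Outline of the Technical Development

Section 3 builds the stream model and its destructors, ignoring type dependencies. Section 4 restores them by a Kripke predicate whose proofs are irrelevant. Section 5 derives the recursors. Section 6 proves Theorem A and adequacy, and Section 7 proves Theorem B.

**Summary of Contributions**

- We give an axiom-free representation in $\mathrm{MLTT}_u$ that satisfies both (S) and (R), for LF signatures of any order and with any type dependencies.
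- We deduce that $\mathrm{Cocon}(\Sigma)$ is consistent and conservative over LF, and that every statement of MLTT it proves is provable in $\mathrm{MLTT}_u$.
- We prove that no axioms can take the place of definitional UIP.

## 2 Cocon over an LF Signature

### 2.1 The Host Theories

MLTT has a cumulative hierarchy of predicative universes $U_k$, à la Tarski with decoding and lifting left implicit. It has dependent functions, dependent pairs and a unit type $1$, all three with their η-laws. It also has finitary inductive families with dependent elimination into every universe. These include $0$, sums, $\mathbb N$ and the identity type.

We write $=$ for the identity type and $\equiv$ for definitional equality. $\mathrm{MLTT}_u$ adds the rule

$$\frac{p:a=b\qquad q:a=b}{p\equiv q:a=b}.$$

Consequently, *transport along any proof of $a=b$ vanishes when $a\equiv b$*, since the proof is then convertible to $\mathsf{refl}$.

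### 2.2 The LF Layer

A signature $\Sigma$ is a finite well-formed list of families $a$, each with a context $\Xi_a$ of indices, and constants $c:A_c$. We use de Bruijn notation with explicit substitutions. Here $t$ and $\psi$ are computations, and an LF expression without computations is *pure*.

$$\begin{aligned}
\Psi,\Phi&::=\cdot\mid|\psi|\mid\Psi,A & M,N&::=c\mid\mathsf v\mid\mathsf{abs}\,M\mid M\cdot N\mid M[\sigma]\mid\lfloor t\rfloor\\
A,B&::=a\,\sigma\mid\Pi(A,B)\mid A[\sigma] & \sigma,\tau&::=\varepsilon\mid\mathsf{id}\mid\mathsf{wk}\mid(\sigma,M)\mid\sigma[\tau]\mid\lfloor t\rfloor
\end{aligned}$$

The typing rules are the usual ones.

- A substitution $\Psi\vdash\sigma:\Phi$ moves a type, term or substitution $X$ over $\Phi$ to $X[\sigma]$ over $\Psi$.
- Over $\Psi$ we have $\varepsilon:\cdot$, $\mathsf{id}:\Psi$ and $c:A_c[\varepsilon]$. Over $\Psi,A$ we have $\mathsf{wk}:\Psi$ and $\mathsf v:A[\mathsf{wk}]$.
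- If $\sigma:\Phi$ and $M:A[\sigma]$, then $(\sigma,M):\Phi,A$. If $\sigma:\Xi_a$, then $a\,\sigma$ is a type.
- If $\Psi,A\vdash M:B$, then $\Psi\vdash\mathsf{abs}\,M:\Pi(A,B)$. If $M:\Pi(A,B)$ and $N:A$, then $M\cdot N:B[\mathsf{id},N]$.

Put $\sigma^+=(\sigma[\mathsf{wk}],\mathsf v)$ and $\mathsf v_k=\mathsf v[\mathsf{wk}^k]$. The equations, which we call **(S)** from now on, are:

$$\begin{array}{lll}
X[\mathsf{id}]\equiv X & X[\sigma][\tau]\equiv X[\sigma[\tau]] & \mathsf{id}[\sigma]\equiv\sigma\\
\mathsf{wk}[\sigma,M]\equiv\sigma & \mathsf v[\sigma,M]\equiv M & (\mathsf{wk}[\sigma],\mathsf v[\sigma])\equiv\sigma\\
\sigma\equiv\varepsilon\ \text{ if }\sigma:\cdot & c[\sigma]\equiv c & (a\,\sigma)[\tau]\equiv a\,(\sigma[\tau])\\
(M\cdot N)[\sigma]\equiv M[\sigma]\cdot N[\sigma] & (\mathsf{abs}\,M)[\sigma]\equiv\mathsf{abs}(M[\sigma^+]) & \Pi(A,B)[\sigma]\equiv\Pi(A[\sigma],B[\sigma^+])\\
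\mathsf{abs}\,M\cdot N\equiv M[\mathsf{id},N] & \mathsf{abs}(M[\mathsf{wk}]\cdot\mathsf v)\equiv M.
\end{array}$$

### 2.3 Contextual Types and Schemas

The computation layer is MLTT with three further kinds of small types: $\lceil\Psi\vdash A\rceil$ for terms, $\lceil\Psi\vdash\Phi\rceil$ for substitutions, and $\lceil\Psi\vdash_\#A\rceil$ for variables.

Boxing $\lceil-\rceil$ and unboxing $\lfloor-\rfloor$ are definitionally inverse, and we usually omit them. A term can be boxed at a variable type if, up to conversion, it is an iterated weakening of $\mathsf v$ or of an unboxed element of a variable type.

A *schema* $W$ is a finite list of pure clauses $\Xi_j\vdash A_j$. It gives a small type $W$ with constructors $\mathsf{nil}$ and $\mathsf{ext}_j(\psi,\xi)$, where $\xi:\lceil|\psi|\vdash\Xi_j\rceil$, and with the corresponding computing recursor. The LF context of an element is given by

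$$|\mathsf{nil}|\equiv\cdot\qquad|\mathsf{ext}_j(\psi,\xi)|\equiv|\psi|,A_j[\xi].$$

We write $\psi$ for $|\psi|$. For System F one takes the clauses $\cdot\vdash\mathsf{tp}$ and $A{:}\mathsf{tp}\vdash\mathsf{tm}\,A$.

### 2.4 Recursors

Fix a schema $W$ and a set $\mathcal A$ of families. A *case* $h$ is a clause of $W$ or a constant, and for a constant we put $\Xi_c=\cdot$. Write

$$A_h=\Pi\,\Theta_h.\ a_h\,\iota_h\qquad\text{with }\Theta_h=B_1,\dots,B_n.$$

For each case with $a_h\in\mathcal A$, choose a set of *recursive* positions $i$. At such a position, $B_i=\Pi\Lambda.\,a\,\iota$ must have $a\in\mathcal A$, and each entry of $\Lambda$ must be given as an instance of a clause of $W$.

The objects and the patterns are

$$\begin{aligned}
\mathsf{Obj}&=\textstyle\sum_{a\in\mathcal A}\,(\psi:W)\times(\iota:\lceil\psi\vdash\Xi_a\rceil)\times\lceil\psi\vdash a\,\iota\rceil\\
\mathsf{Pat}_c&=(\psi:W)\times(m:\lceil\psi\vdash\Theta_c\rceil)\\
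\mathsf{Pat}_j&=(\psi:W)\times(m:\lceil\psi\vdash\Xi_j,\Theta_j\rceil)\times(p:\lceil\psi\vdash_\#A_j[\xi]\rceil),
\end{aligned}$$

where $m\equiv(\xi,m_1,\dots,m_n)$. With $H=c$ or $H=p$, a pattern $b$ builds the object

$$\mathsf{con}_h\,b=(a_h,\ \psi,\ \iota_h[m],\ H\cdot m_1\cdots m_n).$$

For recursive $i$, the object $\mathsf{sub}_{h,i}\,b$ is the body $m_i[\mathsf{wk}^r]\cdot\mathsf v_{r-1}\cdots\mathsf v_0$ with its indices. Its context is $\psi$ extended by the $r$ entries of $\Lambda$, instantiated by $m$.

Given $P:\mathsf{Obj}\to U_k$ and branches

$$f_h:(b:\mathsf{Pat}_h)\to\textstyle\prod_{i\text{ recursive}}P(\mathsf{sub}_{h,i}\,b)\to P(\mathsf{con}_h\,b),$$

there is $\mathsf{rec}:(x:\mathsf{Obj})\to P\,x$, and for every *explicit* pattern $b$,

$$\mathsf{rec}(\mathsf{con}_h\,b)\equiv f_h\,b\,\big(\mathsf{rec}(\mathsf{sub}_{h,i}\,b)\big)_i.\tag{R}$$

Every pattern for a constant is explicit. A pattern for a clause is explicit if its variable is visibly declared, as [1] also requires. That is, $\psi$ is $\mathsf{ext}_j(\psi_0,\xi_0)$ under $k$ further extensions, $p\equiv\mathsf v_k$, and $\xi\equiv\xi_0[\mathsf{wk}^{k+1}]$. The terms $\psi_0$, $\xi_0$ and $m_i$ are arbitrary.

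Finally, a schema with a single clause $\cdot\vdash A$ has a recursor over $\lceil\psi\vdash_\#A[\varepsilon]\rceil$. Its two branches are for $\mathsf v$ and for a weakened variable $q[\mathsf{wk}]$, and it computes on visibly declared variables.

Let $\Sigma_\lambda$ consist of $\mathsf{tm}$, $\mathsf{lam}:(\mathsf{tm}\to\mathsf{tm})\to\mathsf{tm}$ and $\mathsf{app}:\mathsf{tm}\to\mathsf{tm}\to\mathsf{tm}$. The calculus of [1] is contained in $\mathrm{Cocon}(\Sigma_\lambda)$, with the schema $\cdot\vdash\mathsf{tm}$. Its closure $\lfloor t\rfloor_\sigma$ is $\lfloor t\rfloor[\sigma]$, and the clauses defining its substitution operation follow from (S). Recursion over contexts is described in [2], and generating branches from a signature follows [3]. As usual for interpretations, we treat term formers as annotated with the data of their typing rules.

## 3 A Stream Model of LF

Sections 3–5 take place inside $\mathrm{MLTT}_u$, for a fixed $\Sigma$.

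### 3.1 Streams

We index streams by functions rather than numbers, so that shifts compose definitionally. Let $S\,X=(\mathbb N\to\mathbb N)\to X$ and $\mathsf{now}=\lambda n.n$. Define

$$\begin{aligned}
\rho{\downarrow}q&=\lambda q'.\,\rho(q\circ q')\qquad\qquad\overline x=\lambda q.\,x\qquad\qquad\rho\otimes d=\lambda q.\,(\rho\,q,\ d\,q)\\
x\triangleleft\rho&=\lambda q.\ \mathsf{case}\ q\,0\ \mathsf{of}\ \ 0\mapsto x\ \mid\ \mathsf{suc}\,\_\mapsto\rho(\mathsf{pred}\circ q).
\end{aligned}$$

By β and η, and because $\mathsf{pred}\circ\mathsf{suc}\circ q\equiv q$, we have

$$\rho{\downarrow}\mathsf{now}\equiv\rho\qquad(\rho{\downarrow}q){\downarrow}q'\equiv\rho{\downarrow}(q\circ q')\qquad(\rho{\downarrow}q)\,\mathsf{now}\equiv\rho\,q\tag{1}$$

$$(x\triangleleft\rho)\,\mathsf{now}\equiv x\qquad(x\triangleleft\rho){\downarrow}\mathsf{suc}\equiv\rho.\tag{2}$$

### 3.2 Raw Objects

We use the following inductive types.

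- *Arities* are $\alpha::=o\mid\alpha\Rightarrow\beta$, and $\Delta$ ranges over lists of arities.
- A *name* $\nu$ is a constant, a family or a natural number.
- The type $L$ consists of trees $l::=[\,]\mid l::l'\mid\mathsf{tag}\,\nu$. We use list notation for iterated $::$.

Every LF type has a closed arity, obtained by replacing atomic types by $o$ and $\Pi$ by $\Rightarrow$. Conversion preserves it. Let $\alpha_c$ be the arity of $A_c$, and let $\alpha_a$ take the arities of $\Xi_a$ to $o$. By recursion we define

$$\begin{aligned}
D\,o&=L & D(\alpha\Rightarrow\beta)&=S(D\alpha)\to D\beta\\
T\,o&=L & T(\alpha\Rightarrow\beta)&=T\alpha\times(S(D\alpha)\to T\beta)\\
E(\cdot)&=1 & E(\Delta,\alpha)&=E\Delta\times D\alpha.
\end{aligned}$$

A *probe* gives a value to every name at every arity. Put

$$G=\mathsf{Name}\to(\alpha:\mathsf{Arity})\to D\alpha\qquad R(\Delta,X)=S\,G\to S(E\Delta)\to X.$$

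*Raw* terms, types and substitutions over $\Delta$ are the elements of $R(\Delta,D\alpha)$, $R(\Delta,T\alpha)$ and $R(\Delta,E\Delta')$. For $f:R(\Delta,X)$ and $\pi:E\Delta\to X$, let

$$f^\dagger w\rho=\lambda q.\,f\,(w{\downarrow}q)(\rho{\downarrow}q)\qquad\langle\pi\rangle=\lambda w\rho.\,\pi(\rho\,\mathsf{now}).$$

The LF formers are interpreted by $\mathsf{id}=\langle\lambda e.e\rangle$, $\mathsf{wk}=\langle\mathsf{fst}\rangle$, $\mathsf v=\langle\mathsf{snd}\rangle$, $\varepsilon=\lambda w\rho.\star$, and

$$\begin{aligned}
f[\sigma]&=\lambda w\rho.\,f\,w\,(\sigma^\dagger w\rho) & (\sigma,t)&=\lambda w\rho.\,(\sigma w\rho,\ t\,w\rho)\\
\mathsf{abs}\,t&=\lambda w\rho\,d.\,t\,w\,(\rho\otimes d) & t\cdot u&=\lambda w\rho.\,t\,w\rho\,(u^\dagger w\rho)\\
c&=\lambda w\rho.\,w\ \mathsf{now}\ c\ \alpha_c & \Pi(A,B)&=\lambda w\rho.\,(A\,w\rho,\ (\mathsf{abs}\,B)\,w\rho).
\end{aligned}$$

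A family $a$ is interpreted like a constant, and $a\,\sigma$ is $a$ applied to the components of $\sigma$. Note that $\mathsf{abs}$ and application make sense for any result type.

**Lemma 1 (Substitution Laws).** The equations (S) hold definitionally for raw objects. Moreover, there are operations $\mathsf{dom}$ and $\mathsf{cod}$ on raw types of arity $\alpha\Rightarrow\beta$ with

$$\mathsf{dom}\,\Pi(A,B)\equiv A\qquad\mathsf{cod}\,\Pi(A,B)\equiv B\qquad\Pi(\mathsf{dom}\,F,\mathsf{cod}\,F)\equiv F.$$

*Proof.* From (1) we get

$$f^\dagger w\rho\ \mathsf{now}\equiv f\,w\rho\qquad\langle\pi\rangle^\dagger w\rho\equiv\pi\circ\rho\qquad(f[\sigma])^\dagger w\rho\equiv f^\dagger w\,(\sigma^\dagger w\rho).$$

The first equation gives $\langle\pi\rangle[\sigma]\equiv\lambda w\rho.\,\pi(\sigma w\rho)$. This yields $\mathsf{id}[\sigma]\equiv\sigma$ and the three laws for pairs. The second gives $X[\mathsf{id}]\equiv X$. The third gives associativity and the law for application. Constants and families ignore $\rho$, and the law for $\varepsilon$ is the η-law of $1$.

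For binders, observe that

$$\mathsf{wk}^\dagger w(\rho\otimes d)\equiv\rho\qquad\mathsf v^\dagger w(\rho\otimes d)\equiv d\qquad(\sigma,u)^\dagger w\rho\equiv\sigma^\dagger w\rho\otimes u^\dagger w\rho.$$

The first two give η and the third gives β. Together they give $(\sigma^+)^\dagger w(\rho\otimes d)\equiv\sigma^\dagger w\rho\otimes d$, and hence the laws for $\mathsf{abs}$ and $\Pi$.

Finally, take $\mathsf{dom}\,F=\lambda w\rho.\,\mathsf{fst}(Fw\rho)$ and $\mathsf{cod}\,F=(\lambda w\rho.\,\mathsf{snd}(Fw\rho))[\mathsf{wk}]\cdot\mathsf v$. ∎

### 3.3 Definitional Destructors

A probe $\varphi$ determines an environment $\mathsf{env}\,\varphi=\mathsf{tab}_\Delta(\lambda k.\,\varphi\,k):E\Delta$, where

$$\mathsf{tab}_\cdot\,f=\star\qquad\mathsf{tab}_{\Delta,\alpha}\,f=(\mathsf{tab}_\Delta(f\circ\mathsf{suc}),\ f\,0\,\alpha).$$

Define $K_\alpha,\mathsf{up}_\alpha:L\to D\alpha$ and $\mathsf{down}_\alpha:D\alpha\to L$ to be identities at $o$, and

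$$\begin{aligned}
K_{\alpha\Rightarrow\beta}\,l&=\lambda s.\,K_\beta\,l\\
\mathsf{up}_{\alpha\Rightarrow\beta}\,l&=\lambda s.\,\mathsf{up}_\beta(\mathsf{down}_\alpha(s\,\mathsf{now})::l)\\
\mathsf{down}_{\alpha\Rightarrow\beta}\,g&=\mathsf{down}_\beta\big(g\ \overline{\mathsf{up}_\alpha[\,]}\big).
\end{aligned}$$

For a raw term $t$ of arity $\alpha$, let $\mathsf{run}(t,\varphi)=\mathsf{down}_\alpha(t\ \overline\varphi\ \overline{\mathsf{env}\,\varphi})$. The *head name* and the *skeleton* of $t$ are

$$\mathsf{hd}\,t=\mathsf{run}(t,\ \lambda\nu\beta.\,K_\beta(\mathsf{tag}\,\nu))\qquad\mathsf{sk}\,t=\mathsf{run}(t,\ \lambda\nu\beta.\,\mathsf{up}_\beta[\,]).$$

Now fix a closed arity $\alpha=\alpha_1\Rightarrow\dots\Rightarrow\alpha_n\Rightarrow o$ and a position $i$. Let $\vec d$ be a full list of arguments for an element of $D\alpha_i$. Using decidable equality of arities, define a probe with

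$$\varphi_{\vec d}\ \nu\ \alpha\equiv\lambda s_1\dots s_n.\ s_i\ \mathsf{suc}\ \vec d$$

and with value $K_\beta[\,]$ at every other arity $\beta$. For $t$ of arity $o$, put

$$\mathsf{arg}_{\alpha,i}\,t=\lambda w\rho\,\vec d.\ \ t\ (\varphi_{\vec d}\triangleleft w)\ (\mathsf{env}\,\varphi_{\vec d}\triangleleft\rho).$$

A raw term $H$ of arity $\alpha$ is a *head named $\nu$* in two situations. Either $H$ is the constant or family $\nu$, or $\nu$ is a number $k$ and $H$ is $\langle\pi\rangle$ with

$$(\lambda f.\,\pi(\mathsf{tab}_\Delta f))=(\lambda f.\,f\,k\,\alpha).\tag{3}$$

The head is *explicit* in the first situation, and in the second if (3) holds definitionally.

**Lemma 2 (Destructors).** Let $H$ be a head named $\nu$ of closed arity $\alpha$, and let $t=H\cdot u_1\cdots u_n$ have arity $o$, with arbitrary raw terms $u_i$. Then

$$\mathsf{hd}\,H=\mathsf{hd}\,t=\mathsf{tag}\,\nu\qquad\mathsf{arg}_{\alpha,i}\,t=u_i\qquad\mathsf{sk}\,t=[\mathsf{sk}\,u_n,\dots,\mathsf{sk}\,u_1].$$

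These equations are definitional if $H$ is explicit. Also, $\mathsf{sk}(\mathsf{abs}\,u)\equiv\mathsf{sk}\,u$ for every $u$.

*Proof.* We have $t\,w'\rho'\equiv H\,w'\rho'\,s_1\dots s_n$ with $s_i=u_i^\dagger w'\rho'$. Each destructor uses streams with $w'\,\mathsf{now}\equiv\varphi$ and $\rho'\,\mathsf{now}\equiv\mathsf{env}\,\varphi$ for its probe $\varphi$. If $H$ is explicit, this gives $H\,w'\rho'\equiv\varphi\,\nu\,\alpha$.

*Case* $\mathsf{hd}$. The value $K_\alpha(\mathsf{tag}\,\nu)$ discards its arguments.

*Case* $\mathsf{arg}$. By (2),

$$s_i\,\mathsf{suc}\equiv u_i\,\big((\varphi_{\vec d}\triangleleft w){\downarrow}\mathsf{suc}\big)\big((\mathsf{env}\,\varphi_{\vec d}\triangleleft\rho){\downarrow}\mathsf{suc}\big)\equiv u_i\,w\rho.$$

Hence $\mathsf{arg}_{\alpha,i}\,t\equiv\lambda w\rho\,\vec d.\,u_i\,w\rho\,\vec d\equiv u_i$.

*Case* $\mathsf{sk}$. The value $\mathsf{up}_\alpha[\,]$ collects the trees $\mathsf{down}(s_i\,\mathsf{now})\equiv\mathsf{sk}\,u_i$ in reverse order.

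For a general head $\langle\pi\rangle$, we have $H\,w'\rho'\equiv F(\lambda k.\,\varphi\,k)$, where $F$ is the left side of (3). The term $F$ contains none of the variables bound by the destructor. One application of congruence therefore replaces it by the right side of (3), and the computations above apply. Function extensionality is not needed.

For the last claim, the probe $\varphi$ of $\mathsf{sk}$ ignores names. So its environment over $\Delta,\beta$ is definitionally $(\mathsf{env}\,\varphi,\mathsf{up}_\beta[\,])$, and both sides unfold to the same term. ∎

## 4 A Kripke Predicate for LF Typing

### 4.1 Variables and Canonical Forms

A *raw context* is a list $\Delta$ together with a raw type for each entry, of that arity and over the preceding entries. Raw contexts form a small type. Extension $\Psi,A$ is injective and differs from the empty context. We suppress arities when they are determined.

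We define inductive families on raw objects by the following rules, where $\mathsf{Var}$ means $\mathsf{Var}_k$ for some $k$.

- $\mathsf{Var}_0((\Psi,A),\mathsf v,A[\mathsf{wk}])$.
- If $\mathsf{Var}_k(\Psi,x,A)$, then $\mathsf{Var}_{k+1}((\Psi,B),x[\mathsf{wk}],A[\mathsf{wk}])$.
- $\mathsf{Ne}(\Psi,c,A_c[\varepsilon])$. If $\mathsf{Var}(\Psi,x,A)$, then $\mathsf{Ne}(\Psi,x,A)$.
- If $\mathsf{Ne}(\Psi,t,\Pi(A,B))$ and $\mathsf{Nf}(\Psi,u,A)$, then $\mathsf{Ne}(\Psi,t\cdot u,B[\mathsf{id},u])$.
- If $\mathsf{Ne}(\Psi,t,A)$ and $A$ has arity $o$, then $\mathsf{Nf}(\Psi,t,A)$.
- If $\mathsf{Nf}((\Psi,A),t,B)$, then $\mathsf{Nf}(\Psi,\mathsf{abs}\,t,\Pi(A,B))$.

**Lemma 3 (Variables Are Heads).** If $\mathsf{Var}_k(\Psi,x,A)$, then $x$ equals a head named $k$. The term $\mathsf v_k$ is an explicit head named $k$.

*Proof.* By induction on the derivation. For $\mathsf v=\langle\mathsf{snd}\rangle$, equation (3) is definitional. In the step, $\langle\pi\rangle[\mathsf{wk}]\equiv\langle\pi\circ\mathsf{fst}\rangle$. The new instance of (3) arises from the old one by applying $F\mapsto\lambda f.\,F(f\circ\mathsf{suc})$ to both sides. This also preserves definitional equality. ∎

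### 4.2 Validity

A raw substitution $r$ is a *renaming* from $\Psi$ to $\Phi$ if $\mathsf{Var}(\Psi,x,A)$ always implies $\mathsf{Var}(\Phi,x[r],A[r])$. Renamings include $\mathsf{id}$ and $\mathsf{wk}$ and are closed under composition. By inversion on $\mathsf{Var}$, $r^+$ is then a renaming from $\Psi,A$ to $\Phi,A[r]$.

Define $\mathsf{Red}$ by recursion on the arity. At $o$ it is $\mathsf{Ne}$. At higher arity every raw type has the form $\Pi(A,B)$, by Lemma 1. We let $\mathsf{Red}(\Psi,t,\Pi(A,B))$ say that for all renamings $r$ from $\Psi$ to any $\Phi$, and all $u$,

$$\mathsf{Red}(\Phi,u,A[r])\to\mathsf{Red}(\Phi,\ t[r]\cdot u,\ B[r,u]).$$

**Lemma 4.** $\mathsf{Ne}$, $\mathsf{Nf}$ and $\mathsf{Red}$ are preserved by renamings. $\mathsf{Ne}$ implies $\mathsf{Red}$, and $\mathsf{Red}$ implies $\mathsf{Nf}$.

*Proof.* For $\mathsf{Ne}$ and $\mathsf{Nf}$, preservation is by induction on derivations, using $r^+$ under $\mathsf{abs}$. For $\mathsf{Red}$ at higher arity, compose the renamings.

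The implications are proved together by induction on the arity, and are immediate at $o$. Let $t$ be $\mathsf{Ne}$ at $\Pi(A,B)$ and let $u$ be $\mathsf{Red}$ at $A[r]$. Then $u$ is $\mathsf{Nf}$, so $t[r]\cdot u$ is $\mathsf{Ne}$, and hence $\mathsf{Red}$.

Now let $t$ be $\mathsf{Red}$ at $\Pi(A,B)$. The variable $\mathsf v$ is $\mathsf{Red}$ at $A[\mathsf{wk}]$. So $t[\mathsf{wk}]\cdot\mathsf v$ is $\mathsf{Red}$, and hence $\mathsf{Nf}$, at $B[\mathsf{wk},\mathsf v]\equiv B$. By η, $t$ is $\mathsf{Nf}$. ∎

Call $\tau$ *reducible* from $\Psi$ to $\Phi$ if $\mathsf{Var}(\Psi,x,A)$ always implies $\mathsf{Red}(\Phi,x[\tau],A[\tau])$. We define validity as follows.

- $\Psi\models t:A$ if $\mathsf{Red}(\Phi,t[\tau],A[\tau])$ for every reducible $\tau$ from $\Psi$ to any $\Phi$.
- $\Psi\models\sigma:\Phi$ if $\mathsf{Var}(\Phi,x,A)$ always implies $\Psi\models x[\sigma]:A[\sigma]$.

**Lemma 5 (Fundamental Lemma).** Variables are valid, and validity is closed under the typing rules for terms and substitutions in Section 2.2. Moreover, $\Psi\models t:A$ if and only if $\mathsf{Nf}(\Psi,t,A)$.

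*Proof.* Variables are valid by definition, and so are $\mathsf{id}$, $\mathsf{wk}$ and $\varepsilon$. Constants are valid by Lemma 4. The rule for $(\sigma,t)$ follows by inversion on $\mathsf{Var}$. For the other rules, let $\tau$ be reducible.

*Case* $X[\sigma]$. If $\sigma$ is valid, then $\sigma[\tau]$ is reducible. This gives the rule for terms, from which the rule for substitutions follows.

*Case* $t\cdot u$. Apply the reducibility of $t[\tau]$ to the renaming $\mathsf{id}$ and to $u[\tau]$.

*Case* $\mathsf{abs}\,t$. Given $r$ and a reducible $u$, the substitution $(\tau[r],u)$ is reducible, by inversion on $\mathsf{Var}$ and Lemma 4. Conclude with $(\mathsf{abs}\,t)[\tau][r]\cdot u\equiv t[\tau[r],u]$.

By these closure properties, $\mathsf{Ne}$ and $\mathsf{Nf}$ imply validity. Conversely, $\mathsf{id}$ is reducible by Lemma 4, so a valid term is $\mathsf{Red}$ and thus $\mathsf{Nf}$. ∎

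### 4.3 Contextual Types

Proofs of validity must not affect conversion. Let $(Y_i)_{i:I}$ be the small family consisting of $L$ and all types $R(\Delta,D\alpha)$ and $R(\Delta,E\Delta')$. For $P:U_0$, put

$$\|P\|=(i:I)(y\,y':Y_i)\to(P\to y=y')\to y=y'.$$

There is a map $P\to\|P\|$. By η and definitional UIP, any two elements of $\|P\|$ are definitionally equal.

Call $Q$ *stable* if every map $P\to Q$ yields a map $\|P\|\to Q$. Equations in the $Y_i$ are stable by definition. So are the types $\|P'\|$, the type $0$ (as $L$ has two provably distinct elements), and products of stable types.

We define the contextual types as follows, with first components ranging over raw objects:

$$\begin{aligned}
\lceil\Psi\vdash A\rceil&=\textstyle\sum_t\|\Psi\models t:A\|\\
\lceil\Psi\vdash\Phi\rceil&=\textstyle\sum_\sigma\|\Psi\models\sigma:\Phi\|\\
\lceil\Psi\vdash_\#A\rceil&=\textstyle\sum_x\|\mathsf{Var}(\Psi,x,A)\|.
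\end{aligned}$$

By Lemma 5, all LF formers lift to these types. Two elements are equal as soon as their raw parts are, both for $\equiv$ and for $=$. So (S) continues to hold definitionally.

## 5 Defining the Recursors

### 5.1 Contexts and Variables

For a schema $W$, let $\mathsf{Wit}$ be the inductive family over raw contexts with constructors

$$\mathsf{Wit}(\cdot)\qquad\qquad\mathsf{Wit}(\Psi)\to(\xi:\lceil\Psi\vdash\Xi_j\rceil)\to\mathsf{Wit}(\Psi,A_j[\xi]).$$

Put $W=\sum_\Psi\mathsf{Wit}(\Psi)$, with $|-|$ the first projection. The eliminator of $\mathsf{Wit}$ gives the recursor over contexts.

The recursor over variables, for a single clause $\cdot\vdash A$, is defined by recursion on $\psi$. The empty context has no variables. In an extended context, let $\mathsf{str}\,p=p[\mathsf{id},\lambda w\rho.\,K[\,]]$, so that $\mathsf{str}(q[\mathsf{wk}])\equiv q$. Inversion on $\mathsf{Var}$ and Lemmas 2 and 3 give two stable facts.

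- If $\mathsf{hd}\,p$ is $\mathsf{tag}\,0$, then $p=\mathsf v$.
- Otherwise $\|\mathsf{Var}(\psi,\mathsf{str}\,p,A[\varepsilon])\|$ holds for the shorter context $\psi$, and $p=(\mathsf{str}\,p)[\mathsf{wk}]$.

We branch on $\mathsf{hd}\,p$ and transport the corresponding method along the equation. For $p\equiv\mathsf v_k$ the test computes and the transport vanishes.

### 5.2 Induction from a View

We apply $\mathsf{sk}$ to an object through its term. Write $\mathsf{Pat}=\sum_h\mathsf{Pat}_h$, over the cases with $a_h\in\mathcal A$, and $\mathsf{con}:\mathsf{Pat}\to\mathsf{Obj}$.

**Lemma 6 (Skeletons).** For every pattern $b$,

$$\mathsf{sk}(\mathsf{con}_h\,b)=[\mathsf{sk}\,m_n,\dots,\mathsf{sk}\,m_1],$$

definitionally if $b$ is explicit. For recursive $i$, $\mathsf{sk}\,m_i\equiv\mathsf{sk}(\mathsf{sub}_{h,i}\,b)$.

*Proof.* The first claim is a stable equation, so it follows from Lemmas 2 and 3. For the second, η-expand $m_i$ and use $\mathsf{sk}(\mathsf{abs}\,u)\equiv\mathsf{sk}\,u$. ∎

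**Lemma 7 (Coverage).** There is $\mathsf{view}:\mathsf{Obj}\to\mathsf{Pat}$ such that $\mathsf{con}(\mathsf{view}\,x)=x$ for all $x$, and $\mathsf{view}(\mathsf{con}_h\,b)\equiv(h,b)$ for explicit $b$.

*Proof.* We first compute a raw candidate and then show that it is correct.

*The candidate.* Define $\mathsf{look}(\psi,k)$ by recursion on $\psi$. It fails on $\mathsf{nil}$. On $\mathsf{ext}_j(\psi,\xi)$ it returns $(j,\xi[\mathsf{wk}],\mathsf v)$ at $0$, and at $k+1$ it weakens the result of $\mathsf{look}(\psi,k)$. Induction on $\psi$ and inversion on $\mathsf{Var}$ show:

> (∗) If $\mathsf{Var}_k(\psi,p,A)$, then $\mathsf{look}(\psi,k)=(j,\xi,p)$ for some $j$ and $\xi$ with $\psi\models\xi:\Xi_j$ and $A=A_j[\xi]$.

For $x=(a,\psi,\iota,t)$, define $\mathsf{guess}\,x$ by inspecting $\mathsf{hd}\,t$.

- If it is $\mathsf{tag}\,c$ with $a_c=a$, take $h=c$, $\xi=\varepsilon$ and $H=c$.
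- If it is $\mathsf{tag}\,k$ and $\mathsf{look}(\psi,k)$ returns $(j,\xi,p)$ with $a_j=a$, take $h=j$ and $H=p$.
- Otherwise fail.

In the first two cases return $(h,m,H)$, where $m=(\xi,\mathsf{arg}_{\alpha,1}t,\dots,\mathsf{arg}_{\alpha,n}t)$ and $\alpha$ is the arity of $A_h$.

Let $\mathsf{Good}(x,\mathsf{fail})=0$, and let $\mathsf{Good}(x,(h,m,H))$ be

$$\|\psi\models m:\Xi_h,\Theta_h\|\ \times\ (\iota=\iota_h[m])\ \times\ (t=H\cdot m_1\cdots m_n),$$

with the further factor $\|\mathsf{Var}(\psi,H,A_h[\xi])\|$ if $h$ is a clause. The equations are between raw objects, so $\mathsf{Good}$ is always stable.

*Correctness.* We prove $\mathsf{Good}(x,\mathsf{guess}\,x)$. By stability we may assume $\psi\models t:a\,\iota$. Lemma 5 then gives $\mathsf{Ne}(\psi,t,a\,\iota)$.

We claim that whenever $\mathsf{Ne}(\psi,t',A)$, there are a case $h$, a number $i\le n$, and a valid $m=(\xi,u_1,\dots,u_i):\Xi_h,B_1,\dots,B_i$ with

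$$t'=H\cdot u_1\cdots u_i\qquad A=(\Pi\,B_{i+1}\dots B_n.\ a_h\,\iota_h)[m].$$

Here $H$ is either the constant $h$, or a variable with $\mathsf{Var}_k(\psi,H,A_h[\xi])$ and $\mathsf{look}(\psi,k)=(h,\xi,H)$.

The claim is a finite disjunction over the pairs $(h,i)$, and we prove it by induction on the derivation. Constants are immediate, and variables are covered by (∗). For an application, the arity forces $i<n$. Applying $\mathsf{dom}$ shows that the new argument is $\mathsf{Nf}$, and hence valid, at $B_{i+1}[m]$. Applying $\mathsf{cod}$ identifies the result type.

For $t$ itself the arity forces $i=n$, so $a\,\iota=a_h\,(\iota_h[m])$. Lemma 2, applied to the families, gives $a=a_h$ and $\iota=\iota_h[m]$. Lemmas 2 and 3, applied to $t$, give $\mathsf{guess}\,x=(h,m,H)$. This proves $\mathsf{Good}(x,\mathsf{guess}\,x)$.

*The view.* Define $\mathsf{view}\,x$ by cases on $\mathsf{guess}\,x$, attaching the proofs supplied by $\mathsf{Good}$. Its two equations give $\mathsf{con}(\mathsf{view}\,x)=x$.

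If $b$ is explicit, then $\mathsf{hd}$, $\mathsf{look}$ and $\mathsf{arg}$ all compute on $\mathsf{con}_h\,b$. So the guess is definitionally the raw part of $b$. The proof components agree by irrelevance. ∎

**Lemma 8 (Recursion over Terms).** Every recursor over $\mathsf{Obj}$ in Section 2.4 is definable and satisfies (R).

*Proof.* For $l:L$, let $Q\,l=(x:\mathsf{Obj})\to\mathsf{sk}\,x=l\to P\,x$. Define $\mathsf{All}(l::l')=Q\,l\times\mathsf{All}\,l'$, and let $\mathsf{All}$ be $1$ on the other constructors. Define

$$\begin{aligned}
&g:(y:\mathsf{Pat})\to\mathsf{All}(\mathsf{sk}(\mathsf{con}\,y))\to P(\mathsf{con}\,y)\\
&g\,(h,b)\,z=f_h\,b\,\big(z_i\,(\mathsf{sub}_{h,i}\,b)\,\mathsf{refl}\big)_i,
\end{aligned}$$

where $(z_n,\dots,z_1)$ is $z$ transported along the equation of Lemma 6.

Transporting $g(\mathsf{view}\,x)$ along $\mathsf{con}(\mathsf{view}\,x)=x$ gives $g'\,x:\mathsf{All}(\mathsf{sk}\,x)\to P\,x$. Define $\mathsf{step}:(l:L)\to\mathsf{All}\,l\to Q\,l$ by letting $\mathsf{step}\,l\,z\,x\,e$ be $g'\,x$ applied to $z$ transported back along $e$.

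By recursion on $L$, define $\mathsf{all}:(l:L)\to\mathsf{All}\,l$ with

$$\mathsf{all}(l::l')=(\mathsf{step}\ l\ (\mathsf{all}\,l),\ \mathsf{all}\,l').$$

Finally, put $\mathsf{rec}\,x=\mathsf{step}\ (\mathsf{sk}\,x)\ (\mathsf{all}(\mathsf{sk}\,x))\ x\ \mathsf{refl}$.

Let $b$ be explicit and write $l_i=\mathsf{sk}\,m_i$. By Lemmas 6 and 7, each of the three transports is along an equation with convertible sides, so it vanishes. Hence

$$\begin{aligned}
\mathsf{rec}(\mathsf{con}_h\,b)&\equiv g\,(h,b)\,(\mathsf{all}\,[l_n,\dots,l_1])\\
&\equiv f_h\,b\,\big(\mathsf{step}\ l_i\ (\mathsf{all}\,l_i)\ (\mathsf{sub}_{h,i}\,b)\ \mathsf{refl}\big)_i\\
&\equiv f_h\,b\,\big(\mathsf{rec}(\mathsf{sub}_{h,i}\,b)\big)_i.\qquad∎
\end{aligned}$$

## 6 Definability and Adequacy

*Proof of Theorem A.* Translate the formers of MLTT to themselves, LF contexts to raw contexts, and LF types to raw types of their arity. Translate LF terms and substitutions to elements of the contextual types of Section 4.3. Schemas and recursors are translated as in Section 5.

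Boxing and unboxing become identities, except that at variable types they exchange the proof component. The proof of $\|\mathsf{Var}\|$ needed for boxing comes from the two rules of $\mathsf{Var}$, and its choice is irrelevant.

Each former is thus replaced by a fixed expression in the translations of its arguments. So the translation commutes with substitution for computation variables.

Typing and conversion are preserved, by induction on derivations. The LF typing rules follow from Lemma 5. The equations (S) follow from Lemma 1 and irrelevance. The rules for schemas and recursors follow from Section 5.1 and Lemma 8. All remaining rules, including the congruences, are instances of rules of $\mathrm{MLTT}_u$. ∎

$\mathrm{MLTT}_u$ has the usual set-theoretic model, built from a chain of Grothendieck universes. In it, $\|P\|$ is a singleton if $P$ is inhabited, and is empty otherwise. We use the known fact that every well-formed pure LF term or type is convertible to a canonical one, that is, a β-normal η-long one [4, 5].

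**Theorem 9 (Adequacy).** Let $\Psi\vdash A$ be a pure LF type. In the set model, $M\mapsto[\![M]\!]$ is a bijection from the canonical LF terms $\Psi\vdash M:A$ onto $\lceil\Psi\vdash A\rceil$.

*Proof.* Injectivity is by induction on canonical terms of a common type. Under $\mathsf{abs}$, apply $t\mapsto t[\mathsf{wk}]\cdot\mathsf v$. At atomic types, Lemma 2 recovers the head and then the arguments. The same argument, with $\mathsf{dom}$ and $\mathsf{cod}$, gives injectivity on canonical types of a given arity.

For surjectivity, Lemma 5 lets us start from a derivation of $\mathsf{Nf}$. We prove the following by simultaneous induction, for pure well-formed $\Psi$ and $A$.

- If $\mathsf{Nf}([\![\Psi]\!],t,[\![A]\!])$, then $t=[\![M]\!]$ for a canonical $M:A$.
- If $\mathsf{Ne}([\![\Psi]\!],t,F)$, then $t=[\![M]\!]$ and $F=[\![B]\!]$, where $M:B$ is a variable or constant applied to canonical arguments.

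Variables are handled by inversion on $\mathsf{Var}$, and constants are immediate. For application and abstraction, $\mathsf{dom}$ and $\mathsf{cod}$ show that the premises concern denotations of pure types, so the induction hypothesis applies. In the passage from $\mathsf{Ne}$ to $\mathsf{Nf}$ we obtain $[\![B]\!]=[\![A]\!]$, and injectivity gives $B\equiv A$. ∎

**Corollary 10 (Consistency and Conservativity).** For every $\Sigma$:

1. A closed type of MLTT inhabited in $\mathrm{Cocon}(\Sigma)$ is inhabited in $\mathrm{MLTT}_u$. In particular, $\mathrm{Cocon}(\Sigma)$ is consistent.
2. For pure $\Psi\vdash A$, the type $\lceil\Psi\vdash A\rceil$ has a closed inhabitant exactly when $A$ is inhabited over $\Psi$ in LF.
3. For pure $\Psi\vdash M,N:A$, the equation $\lceil M\rceil=\lceil N\rceil$ has a closed proof exactly when $M\equiv N$ in LF.

*Proof.* The first claim follows from Theorem A and the set model. The others follow from Theorem A and Theorem 9. ∎

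## 7 Axioms Do Not Suffice

We now work in MLTT without definitional UIP. A finite set of axioms is just a context $\Gamma$, which we do not assume to be consistent.

**Theorem 11.** In a context $\Gamma$ of MLTT, let $N$ be a type with $e:N$ and with functions

$$\mathsf{op}:N\to N\to N\qquad\mathsf{test}:(x:N)\to(x=e)+1.$$

Suppose that $\mathsf{op}\,x\,e\equiv x\equiv\mathsf{op}\,e\,x$ for a fresh variable $x$, and that $\mathsf{test}\,e\equiv\mathsf{inl}\,\mathsf{refl}$. Then $x\equiv e$.

Call a type *basic* if it is convertible to a universe, an inductive type or a neutral type. We use the standard consequences of normalization for MLTT (see [6, 7]), in the following form.

- Every type is either basic or convertible to a function type, a pair type or $1$, and never both.
- Every term of a basic type is convertible either to a neutral term or to one headed by a constructor or type former, and never both. Distinct constructors are not convertible.
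- Convertible neutral terms of a basic type have the same head variable and the same sequence of eliminations.

Substituting neutral terms for variables preserves basic types. In the other direction, if some substitution instance of $s:B$ is neutral of basic type, then so is $s:B$. This is because constructors and type formers persist under substitution.

*Proof of Theorem 11.*

**Step 1: the shape of $N$.** Every type is definitionally isomorphic either to $1$ or to a type

$$(z:Z)\times\big((a:A\,z)\to B\,z\,a\big)\qquad\text{with }B\,z\,a\text{ basic.}\tag{4}$$

We show this by induction on its normal form. For a basic type, take $Z=A=1$. For a pair type, use the first component if the second is isomorphic to $1$, and otherwise reassociate. A function type is isomorphic to $1$ if its codomain is. Otherwise, distribute it over the pair in (4) and uncurry. These rearrangements substitute only neutral terms into $B$.

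If $N\cong1$, we are done. Otherwise we transfer the hypotheses along the isomorphism, so that $N$ is (4) and $e\equiv(z_0,f_0)$. We derive a contradiction.

**Step 2: for a fresh variable $a$, the term $f_0\,a$ is neutral of basic type.** Consider $s=\mathsf{snd}(\mathsf{op}\,x\,y)\,a'$ with fresh $x,y,a'$. Putting $y:=e$ gives $\mathsf{snd}\,x\,a'$, which is neutral of basic type. Hence so is $s$.

After swapping the arguments of $\mathsf{op}$ if necessary, the head of $s$ is not $y$. Putting $y:=e$ then preserves its head and its sequence of eliminations. So $s\equiv\mathsf{snd}\,x\,b$ for some $b$.

Putting $x:=e$ instead now gives $f_0\,b'\equiv\mathsf{snd}\,y\,a'$. Thus an instance of $f_0\,a$ is neutral of basic type, and the claim follows.

**Step 3: a model with two exceptions.** We use a set-theoretic variant of the exceptional model of Pédrot and Tabareau [8]. Fix two objects $\omega_0\ne\omega_1$, distinct from all other values below. Let $v\mapsto v^*$ exchange them and fix everything else.

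A *semantic type* is a set $X$, closed under $*$, with two chosen elements $X^0$ and $X^1$ that need not be distinct.

- Functions, pairs and $1$ are set-theoretic, so the η-laws hold. For a domain $X$ and a family $Y$, the chosen functions are $\lambda x.\,Y(x)^i$ and the chosen pairs are $(X^i,Y(X^i)^i)$.
- An inductive family receives $\omega_0,\omega_1$ as additional constructors at every index, and these are its chosen elements. An eliminator sends $\omega_i$ to the $i$-th chosen element of its motive.
- A universe consists of the small semantic types together with its chosen elements $\omega_0,\omega_1$. Both exceptions decode to $\{\omega_0,\omega_1\}$, with these as chosen elements.

In particular, $x=y$ denotes $\{\omega_0,\omega_1\}$, with $\mathsf{refl}$ added exactly when $x$ and $y$ are equal.

Interpret every variable of $\Gamma$, and the variable $a$, by the $0$-th chosen element of its type. By induction, every neutral term then denotes the $0$-th chosen element of its type. For a basic type this is $\omega_0$. By Step 2, the function denoted by $f_0$ therefore takes the value $\omega_0$ somewhere. So

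$$f'=\lambda a.\,(f_0\,a)^*$$

differs from $f_0$, and $e'=(z_0,f')$ is an element of $N$ different from $e$.

**Step 4: $\mathsf{test}$ cannot separate $e'$ from $e$.** We use the binary relational interpretation of type theory [9] over this model. A *correspondence* between semantic types $X$ and $X'$ is a family of sets $C(v,v')$ such that:

1. a witness in $C(X^i,X'^j)$ is chosen for all $i,j$;
2. $C(v^*,v')$ is inhabited whenever $C(v,v')$ is.

Functions, pairs and $1$ are related as usual. Their chosen witnesses are formed pointwise, and condition 2 is trivial for them.

Two inductive values are related if both are exceptions, or if they are built by the same constructor from related arguments. In a universe, two semantic types are related by the small correspondences between them. Two exceptions are related by a single witness, which decodes to the total correspondence. Conditions 1 and 2 hold in each case.

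As usual, every term maps related environments to related values. The only new case is an eliminator applied to two exceptions. Its results are chosen elements of related motives, so condition 1 supplies the witness.

Our environment for $\Gamma$ is related to itself by condition 1. Hence $e$ is related to itself, and condition 2 shows that $e'$ is related to $e$. So $\mathsf{test}\,e'$ is related to $\mathsf{test}\,e=\mathsf{inl}\,\mathsf{refl}$, and must itself be $\mathsf{inl}\,\mathsf{refl}$. This forces $e'=e$, a contradiction. ∎

*Proof of Theorem B.* In $\mathrm{Cocon}(\Sigma_\lambda)$, take $N=\lceil\cdot,\mathsf{tm}\vdash\mathsf{tm}\rceil$, $e=\mathsf v$ and $\mathsf{op}\,x\,y=x[\varepsilon,y]$. The unit laws follow from (S).

By recursion on contexts of the schema $\cdot\vdash\mathsf{tm}$, let $\mathsf{Top}_\psi\,y$ be $0$ for empty $\psi$, and $y=\mathsf v$ otherwise. Use the motive $\mathsf{Top}_\psi\,y+1$ twice. The variable recursor returns $\mathsf{inl}\,\mathsf{refl}$ for $\mathsf v$ and $\mathsf{inr}\,\star$ otherwise. The term recursor calls it on variables and returns $\mathsf{inr}\,\star$ on constants.

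This defines $\mathsf{test}$ with $\mathsf{test}\,e\equiv\mathsf{inl}\,\mathsf{refl}$ and $\mathsf{test}(\mathsf{app}\cdot e\cdot e)\equiv\mathsf{inr}\,\star$.

A definition would carry these finitely many judgments into MLTT, in some finite context of axioms. By Theorem 11, all elements of the translation of $N$ would be convertible. Hence $\mathsf{inl}\,\mathsf{refl}\equiv\mathsf{inr}\,\star$, which is impossible. ∎

## 8 Related Work

**Cocon and its models.** The normalization proofs in [1, 2] are carried out for a fixed recursor over λ-terms. Hu, Pientka and Schöpp [10], building on Hofmann [11], interpret variants of Cocon in presheaf categories. There the equations hold in an extensional setting. Theorem A makes them conversions of an intensional theory.

**Syntax within type theory.** Weak and parametric HOAS [12, 13], Hybrid [14] and Autosubst [15] provide reasoning about substitution through lemmas or tactics. Wadler [16] obtains substitution laws by reflexivity. He uses Agda's rewrite rules and a syntax that distinguishes some terms usually identified. The shallow embedding of Kaposi, Kovács and Kraus [17] has definitional equations, but no internal induction principle.

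The closest work is that of Kaposi and Pujet [18], who use Pédrot's strict presheaves [19] to make the substitution calculus of type theory definitional. They treat syntax quotiented by object-level equations, which we do not. To our knowledge, their induction principle does not compute definitionally on constructors with unknown arguments. Lemma 2 is what lets us obtain (R) together with (S).

**Techniques.** Several ingredients have earlier sources.

- Combining a functional representation with irrelevant side conditions follows [19, 18]. Definitional UIP is studied in [20].
- Section 3.2 is the call-by-name forcing translation [21] over a monoid, or equally the comonadic semantics of dataflow [22].
- Extracting subterms by substituting selectors for heads is Böhm's technique. Here the shift makes it exact for unknown subterms.
- The maps $\mathsf{up}$ and $\mathsf{down}$ and Lemma 4 follow normalization by evaluation [23], and Lemma 7 is a view in the sense of [24].
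- Hugunin [25] obtains computing eliminators by refining an encoding, in his case by W-types.
- Using exceptions to distinguish functions is due to Pédrot and Tabareau [8].

## 9 Conclusion

The definitional equations of Cocon can be supplied by a library, for every LF signature, in a type theory with η-laws and definitional UIP. In plain MLTT they cannot, whatever axioms are assumed.

Our results concern declarative conversion, and the proofs have not been machine-checked. We make no claim about efficiency. We also do not claim that the translation reflects conversion between arbitrary open computations. Signatures with equations remain open. Their constructors need not be injective, so destructors like those of Lemma 2 need not exist.

## Appendix: An Example

The library can validate equations that Cocon has to prove. The appendix of [1] adds a constant $\mathsf{letv}$ to $\Sigma_\lambda$ and defines a function $\mathsf{trans}$ that eliminates it. It then shows by induction that $\mathsf{trans}$ commutes with substitution.

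Let $M$ be the closed raw term for $\lambda m\,n.\ \mathsf{app}\,(\mathsf{lam}\,n)\,m$. For $w:S\,G$, let $\theta\,w$ be the probe $w\,\mathsf{now}$, with its value at $\mathsf{letv}$ and $\alpha_{\mathsf{letv}}$ replaced by $M\,w\,\overline\star$. For any raw object $f$, define

$$\mathsf{trans}\,f=\lambda w\rho.\ f\ (\lambda q.\,\theta(w{\downarrow}q))\ \rho.$$

By (1), $\mathsf{trans}$ commutes definitionally with application, abstraction, pairing and substitution. It fixes $\mathsf{app}$, $\mathsf{lam}$ and every $\langle\pi\rangle$, and it sends $\mathsf{letv}$ to $M[\varepsilon]$.

These equations, with Lemmas 3, 5 and 8, show that $\mathsf{trans}$ maps $\lceil\psi\vdash\mathsf{tm}\rceil$ to itself for the schema $\cdot\vdash\mathsf{tm}$. The substitution lemma

$$\mathsf{trans}(m[\mathsf{id},u])\equiv(\mathsf{trans}\,m)[\mathsf{id},\mathsf{trans}\,u]$$

then holds by conversion, for unknown $\psi$, $m$ and $u$.
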